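\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\EE}{\mathcal E}
\newcommand{\St}{\mathcal S^2}

\begin{document}

\title{A short proof of the sufficient maximum principle for fully coupled forward-backward systems with Poisson jumps under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Meng's verification theorem for fully coupled forward-backward stochastic systems with jumps, whose controls are c\`adl\`ag, take values in a convex set and are adapted to a subfiltration. If the Hamiltonian and the end costs are convex and the adjoint equation has a square-integrable strong solution, then an admissible control that minimizes the conditional Hamiltonian is optimal, provided the control gradient of the Hamiltonian is integrable. This last condition replaces the nine square-integrability conditions of the original theorem. The proof rests on one pathwise inequality for one scalar process, and estimates no stochastic integral. The same computation gives the necessary condition when the state and the cost can be differentiated along perturbations of the control.
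\end{abstract}

\section{Introduction}

A controller who acts on delayed or incomplete data must choose a process adapted to a subfiltration of the filtration generated by the noise. For an arbitrary subfiltration the usual tool is the stochastic maximum principle. Its sufficient form says that, under convexity, a control minimizing the Hamiltonian is optimal. This goes back to Mangasarian \cite{Man} for deterministic systems and to Bismut \cite{Bis} for stochastic ones; for jump diffusions see Framstad, {\O}ksendal and Sulem \cite{FOS}.

Baghery and {\O}ksendal \cite{BO} obtained a partial information version for forward systems with jumps. Meng \cite{M0} treated fully coupled forward-backward systems without jumps, and {\O}ksendal and Sulem \cite{OS1} treated systems with jumps whose forward part does not depend on the backward part. The fully coupled multi-dimensional case with jumps is the main result of Meng \cite[Theorem 3.3]{M}. The proof there splits the difference of two costs into parts, computes the expectation of each part, and then cancels terms. It assumes nine square-integrability conditions, eight of which must be checked for every competing control.

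In this paper we cancel first and take expectations afterwards. We add the two adjoint pairings to the accumulated difference of the running costs. By convexity, the drift of the resulting process is bounded below by a single term, linear in the difference of the controls. The process itself has an integrable supremum, directly from the definitions. It is therefore enough to stop it when the two controls are far apart, a time that the controller can observe. The eight conditions on competing controls disappear, and the ninth is weakened from $L^2$ to $L^1$. Beyond admissibility, we need no growth condition on the coefficients and no moment of the controls.

The closest earlier argument known to us is that of {\O}ksendal and Sulem \cite[Theorem 2.1]{OS2}, who already use stopping times to remove conditions of this kind. Their theorem concerns a somewhat different, one-dimensional problem with an Arrow-type condition. They stop twelve processes, keep the splitting of the cost, pass to the limit in the expected drifts of the separate parts, and assume that the gradients of the coefficients are square integrable along every admissible control. Another common route shows that the stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality; see \cite{XY} for a recent instance. That route needs moment bounds on the integrands. The proof below needs neither those bounds nor the existence of the separate expected drifts, and this is where the simplification lies.

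The ingredients are not new. Combining the product rule with the tangent inequality is the classical method of \cite{Man,Bis}. Verification through a process of accumulated cost is the idea of the martingale optimality principle \cite{DV}. Controls without moment bounds were treated for linear dynamics by Cadenillas and Karatzas \cite{CK}. For related systems with Lipschitz coefficients and moment bounds on the controls, Meng \cite{M2} derives both optimality conditions from one formula, and Li, Li and Peng \cite{LLP} apply It\^o's formula to the sum of the two pairings.

Section 2 states the problem. Section 3 proves the sufficient maximum principle. Section 4 deduces the necessary one under the differentiability properties used in \cite{M}, which we state as hypotheses.

\section{Statement of the optimal control problem}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion, and let $N$ be an independent compensated Poisson random measure with finite characteristic measure $\pi$ on a Borel set $\EE\subset\R$. They generate the augmented filtration $(\F_t)$. The controller's information is a subfiltration $\G_t\subset\F_t$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of any Hilbert space, and $L^2_\pi(\R^n)$ for $L^2(\EE,\pi;\R^n)$. The space $\St$ consists of the adapted c\`adl\`ag processes $X$ with $E\sup_{t\le T}|X_t|^2<\infty$.

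In every stochastic differential below, the $dt$-coefficient is almost surely integrable on $[0,T]$. The $dB$- and $N$-coefficients are almost surely square integrable on $[0,T]$, the latter as an $L^2_\pi$-valued process. They are identified with predictable versions that agree with them $dt\otimes dP$-a.e., so left limits are omitted from the notation.

The state is
\[
w=(x,y,z,r)\in\mathbb W:=\R^n\times\R^m\times\R^{m\times d}\times L^2_\pi(\R^m).
\]
A control is a c\`adl\`ag $(\G_t)$-adapted process $v$ on $[0,T]$ with values in a nonempty convex set $\U\subset\R^\kappa$. Given $a\in\R^n$ and $\xi\in L^2(\F_T;\R^m)$, the system is
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx_t&=b(t,w_t,v_t)\,dt+g(t,w_t,v_t)\,dB_t+\int_\EE\sigma(t,w_t,v_t,e)\,N(de,dt),& x_0&=a,\\
dy_t&=-f(t,w_t,v_t)\,dt+z_t\,dB_t+\int_\EE r_t(e)\,N(de,dt),& y_T&=\xi,
\end{aligned}\right.
\end{equation}
and the cost is
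\begin{equation}\label{cost}
J(v)=E\Big[\int_0^T l(t,w_t,v_t)\,dt+\phi(x_T)+h(y_0)\Big].
\end{equation}
We collect the coefficients into one map
\[
F=(b,g,\sigma,-f):[0,T]\times\mathbb W\times\U\to\mathbb K:=\R^n\times\R^{n\times d}\times L^2_\pi(\R^n)\times\R^m .
\]
The maps $F$ and $l$ are Borel measurable and Fr\'echet differentiable in $(w,v)$, and $\phi$ and $h$ are differentiable.

As in \cite{M}, a control $v$ is \emph{admissible}, written $v\in\mathcal A$, if \eqref{state} has a unique strong solution $w$, with $x,y\in\St$ and $z,r\in L^2(dt\otimes dP)$, and
\begin{equation}\label{adm}
E\Big[\int_0^T|l(t,w_t,v_t)|\,dt+|\phi(x_T)|+|h(y_0)|\Big]<\infty .
\end{equation}
We then call $(v;w)$ an admissible pair. A control is \emph{optimal} if it minimizes $J$ over $\mathcal A$.

\section{A Partial Information Sufficient Maximum Principle}

We use two elementary facts. The \emph{drift} of a process is its $dt$-coefficient when the rest of its differential is that of a local martingale.

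\begin{lem}[Product rule]\label{prod}
If $dX^j=b^j\,dt+g^j\,dB+\int_\EE\sigma^j(e)\,N(de,dt)$ for $j=1,2$, then $(X^1,X^2)$ has drift
$(X^1,b^2)+(b^1,X^2)+(g^1,g^2)+(\sigma^1,\sigma^2)$.
\end{lem}

\begin{proof}
We have $d(X^1,X^2)=(X^1_-,dX^2)+(X^2_-,dX^1)+d[X^1,X^2]$, where
\[
d[X^1,X^2]=(g^1,g^2)\,dt+\int_\EE(\sigma^1(e),\sigma^2(e))\,\big(N(de,dt)+\pi(de)\,dt\big);
\]
see \cite[\S I.4, \S II.1]{JS}. All the $dB$- and $N$-integrals are local martingales, because the left limits $X^j_-$ are locally bounded and $\int_0^T|\sigma^1||\sigma^2|\,dt<\infty$ a.s.
\end{proof}

\begin{lem}\label{conv}
Let $\psi$ be convex and differentiable on a convex set containing $c_0$ and $c_1$, and put $c_\epsilon=c_0+\epsilon(c_1-c_0)$. As $\epsilon$ decreases from $1$ to $0$, the quotient $(\psi(c_\epsilon)-\psi(c_0))/\epsilon$ decreases from $\psi(c_1)-\psi(c_0)$ to $(\nabla\psi(c_0),c_1-c_0)$.
\end{lem}

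\begin{proof}
For $0<s<1$, convexity gives $\psi(c_{s\epsilon})-\psi(c_0)\le s(\psi(c_\epsilon)-\psi(c_0))$. The limit is the directional derivative.
\end{proof}

For $\lambda=(p,q,\beta,k)\in\mathbb K$, the Hamiltonian is
\begin{equation}\label{ham}
H(t,w,v,\lambda)=l(t,w,v)+(\lambda,F(t,w,v)).
\end{equation}
Fix an admissible pair $(\hat u;\hat w)$, and write $\nabla\hat H_t=\nabla H(t,\hat w_t,\hat u_t,\lambda_t)$. The adjoint equation is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_t&=-\nabla_x\hat H_t\,dt+q_t\,dB_t+\int_\EE\beta_t(e)\,N(de,dt),& p_T&=\nabla\phi(\hat x_T),\\
dk_t&=-\nabla_y\hat H_t\,dt-\nabla_z\hat H_t\,dB_t-\int_\EE\nabla_r\hat H_t(e)\,N(de,dt),& k_0&=-\nabla h(\hat y_0).
\end{aligned}\right.
\end{equation}
A strong solution is understood in the same sense as for \eqref{state}. Of its integrability we use only $p,k\in\St$.

Say that $W=(X,Y,Z,R)$ is \emph{driven by} a $\mathbb K$-valued process $\Phi=(\Phi^1,\dots,\Phi^4)$ if
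\[
dX=\Phi^1dt+\Phi^2dB+\int_\EE\Phi^3(e)\,N(de,dt),\qquad
dY=\Phi^4dt+Z\,dB+\int_\EE R(e)\,N(de,dt).
\]
By Lemma \ref{prod}, the drifts of $(p,X)$ and $(k,Y)$ are then
\begin{gather*}
(p,\Phi^1)+(q,\Phi^2)+(\beta,\Phi^3)-(\nabla_x\hat H,X),\\
(k,\Phi^4)-(\nabla_y\hat H,Y)-(\nabla_z\hat H,Z)-(\nabla_r\hat H,R).
\end{gather*}
Adding them, we see that
\begin{equation}\label{dual}
(p,X)+(k,Y)\quad\text{has drift}\quad(\lambda,\Phi)-(\nabla_w\hat H,W).
\end{equation}

The conditional expectations in \eqref{min} below are finite integrals against a regular conditional law of $(\hat w_t,\lambda_t)$ given $\G_t$. Thus they are defined for all $c\in\U$ at once, and any $\G_t$-measurable value may be substituted for $c$ \cite[Theorems 6.3 and 6.4]{Kal}.

\begin{thm}[The Sufficient Maximum Principle]\label{main}
Let $(\hat u;\hat w)$ be an admissible pair, and let $\lambda$ solve \eqref{adj} with $p,k\in\St$ and
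\begin{equation}\label{L1}
E\int_0^T|\nabla_v\hat H_t|\,dt<\infty .
\end{equation}
Suppose that $\phi$ and $h$ are convex. Suppose also that for almost every $t$, almost surely, $H(t,\cdot,\cdot,\lambda_t)$ is convex on $\mathbb W\times\U$ and
\begin{equation}\label{min}
E[H(t,\hat w_t,\hat u_t,\lambda_t)\mid\G_t]=\min_{c\in\U}E[H(t,\hat w_t,c,\lambda_t)\mid\G_t].
\end{equation}
Then $\hat u$ is optimal.
\end{thm}

\begin{proof}
Let $(v;w)$ be an admissible pair. Let $\delta$ denote the value of a quantity at $(v;w)$ minus its value at $(\hat u;\hat w)$, with $\lambda$ unchanged. Put
\[
V_t=\int_0^t\delta l_s\,ds+(p_t,\delta x_t)+(k_t,\delta y_t),\qquad
\gamma_t=(\nabla_v\hat H_t,\delta v_t).
\]
Then $E\sup_t|V_t|<\infty$, by \eqref{adm} and because $p,k,\delta x,\delta y\in\St$. Since $\delta x_0=0$ and $\delta y_T=0$, Lemma \ref{conv} applied to $\phi$ and $h$ gives
\[
J(v)-J(\hat u)\ge E\Big[\int_0^T\delta l_t\,dt+(\nabla\phi(\hat x_T),\delta x_T)+(\nabla h(\hat y_0),\delta y_0)\Big]=E[V_T-V_0].
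\]
We show that the right side is nonnegative.

The process $\delta w$ is driven by $\delta F$. By \eqref{ham} and \eqref{dual}, $V$ has drift $\delta H-(\nabla_w\hat H,\delta w)$, which is at least $\gamma$ by Lemma \ref{conv}. So there is a local martingale $M$ with $M_0=0$ such that
\begin{equation}\label{key}
V_t-V_0\ge\int_0^t\gamma_s\,ds+M_t,\qquad 0\le t\le T.
\end{equation}
Moreover, for almost every $t$, condition \eqref{min}, Lemma \ref{conv} and monotone convergence give
\begin{equation}\label{foc}
\big(E[\nabla_v\hat H_t\mid\G_t],\delta v_t\big)
=\lim_{\epsilon\downarrow0}\frac1\epsilon
E\big[H(t,\hat w_t,\hat u_t+\epsilon\,\delta v_t,\lambda_t)-H(t,\hat w_t,\hat u_t,\lambda_t)\bigm|\G_t\big]\ge0 .
\end{equation}

Let $\tau_i=T\wedge\inf\{t:|\delta v_t|>i\}$. By right continuity of $\delta v$ we have $\{\tau_i<t\}\in\G_t$; in particular $\tau_i$ is an $(\F_t)$-stopping time. Before $\tau_i$ we have $|\gamma_t|\le i|\nabla_v\hat H_t|$, which is integrable by \eqref{L1}. Take expectations in \eqref{key} at $\tau_i\wedge\rho_j$, where the stopping times $\rho_j\uparrow\infty$ localize $M$, and let $j\to\infty$. Dominated convergence, Fubini's theorem and \eqref{foc} yield
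\[
E[V_{\tau_i}-V_0]\ge E\int_0^{\tau_i}\gamma_t\,dt
=\int_0^TE\Big[\mathbf 1_{\{t\le\tau_i\}}\big(E[\nabla_v\hat H_t\mid\G_t],\delta v_t\big)\Big]dt\ge0 .
\]
A c\`adl\`ag path on $[0,T]$ is bounded, so almost surely $\tau_i=T$ for all large $i$. Dominated convergence now gives $E[V_T-V_0]\ge0$.
\end{proof}

The following remarks and example compare the statement with that of \cite{M}. They are not needed for the proof.

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 3.3]{M}. Conditions (3.3)--(3.10) of that paper are omitted, and its condition (3.11), namely $\nabla_v\hat H\in L^2(dt\otimes dP)$, implies \eqref{L1}.

The class of strong solutions is specified in \cite{M} for the state equation and is not repeated for the adjoint equation. However, the proof there applies \cite[Lemma 3.1]{M} to $p$ and $k$, and the hypotheses of that lemma force $p,k\in\St$. In any case, we used $p,k\in\St$ only to get $E\sup_t|V_t|<\infty$. By Doob's inequality, this bound also follows from \cite[(3.3)--(3.10)]{M} whenever the separate terms integrated in that proof are absolutely integrable.
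\end{rem}

\begin{rem}
One may instead read \eqref{min} as an inequality between finite conditional expectations that holds almost surely for each fixed $c$. The theorem remains true. Indeed, almost surely the inequality holds on a countable dense subset of $\U$. The convex function $c\mapsto E[H(t,\hat w_t,c,\lambda_t)\mid\G_t]$ is then finite and continuous on the relative interior of $\U$, so the inequality holds there. The argument for \eqref{foc} gives $(E[\nabla_v\hat H_t\mid\G_t],c-\hat u_t)\ge0$ for $c$ in the relative interior, and hence for all $c\in\U$ by continuity.
\end{rem}

\begin{exa}
The omitted conditions can fail even for a linear-quadratic problem. Take $m=1$, $d=2$, $\U=\R$, $f=-v$ and $l=|z|^2/2$, with $b,g,\sigma,\phi,h$ all zero. Let $(\G_t)$ be generated by $B^2$, and let $\xi\in L^2\setminus L^4$ be a centred functional of $B^1$. For $\hat u=0$ we have $\hat y_t=E[\xi\mid\F_t]$ and $\lambda=(0,0,0,-\hat y)$. Here $H=|z|^2/2+kv$ and $E[k_t\mid\G_t]=0$, so Theorem \ref{main} applies. But It\^o's formula and Fatou's lemma give
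\[
6E\int_0^Tk_t^2|\hat z_t|^2dt\ge E\xi^4=\infty,
\]
so \cite[(3.9)]{M} fails.

The example also shows the purpose of $\tau_i$. Let $\eta\ge1$ be $\G_{T/2}$-measurable with $E\eta=\infty$. The control $v_t=\eta\cos(\eta t)\mathbf 1_{\{t\ge T/2\}}$ has a bounded primitive, so it is admissible. It is independent of $k$, and $E\int_0^T|\gamma_t|\,dt=\int_0^TE|k_t|\,E|v_t|\,dt=\infty$. Thus Fubini's theorem does not apply to $\gamma$ on all of $[0,T]$.
\end{exa}

\section{A Partial Information Necessary Maximum Principle}

Identity \eqref{dual} also gives the stationarity condition of \cite[Theorem 4.1]{M}, with no convexity assumption on $H$, $\phi$ or $h$. Following \cite{BO,M}, we perturb $\hat u$ in the directions
\[
\theta=\alpha\,\mathbf 1_{[t,t')}\,\mathbf e_i,
\]
where $0\le t<t'\le T$, $\alpha$ is bounded and $\G_t$-measurable, and $\mathbf e_i$ is a coordinate vector of $\R^\kappa$. Let $D$ denote the derivative in $(w,v)$. For each such $\theta$ we assume the following.

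\medskip
\noindent$(H_1)$ The control $\hat u+\epsilon\theta$ is admissible for all small $|\epsilon|$.

\medskip
\noindent$(H_2)$ The linearized system has a solution $W=(X,Y,Z,R)$ with $X,Y\in\St$. That is, $X_0=0$, $Y_T=0$, and $W$ is driven by $\Phi_s=DF(s,\hat w_s,\hat u_s)(W_s,\theta_s)$. Moreover, $\dot l_s:=Dl(s,\hat w_s,\hat u_s)(W_s,\theta_s)$ is $ds\otimes dP$-integrable, and
\begin{equation}\label{der}
\frac{d}{d\epsilon}J(\hat u+\epsilon\theta)\Big|_{\epsilon=0}
=E\Big[\int_0^T\dot l_s\,ds+(\nabla\phi(\hat x_T),X_T)+(\nabla h(\hat y_0),Y_0)\Big].
\end{equation}

In \cite{M}, $W$ is the derivative of the state. The properties in $(H_2)$ and the integrability of $\nabla_v\hat H$ are used there without proof, in (4.1), (4.2) and (4.11)--(4.13). We assume them too. We do not need the eight further conditions \cite[(4.3)--(4.10)]{M}.

\begin{thm}[The Necessary Maximum Principle]
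Let $(\hat u;\hat w)$ be an admissible pair satisfying $(H_1)$ and $(H_2)$, and let $\lambda$ solve \eqref{adj} with $p,k\in\St$ and \eqref{L1}. If $\epsilon\mapsto J(\hat u+\epsilon\theta)$ has a local minimum at $0$ for every $\theta$ as above, then
\[
E[\nabla_v\hat H_t\mid\G_t]=0\quad\text{a.s., for almost every }t\in[0,T].
\]
\end{thm}

\begin{proof}
Put $V=\int_0^\cdot\dot l_s\,ds+(p,X)+(k,Y)$. By \eqref{ham} and \eqref{dual}, its drift is
\[
\dot l+(\lambda,\Phi)-(\nabla_w\hat H,W)=(\nabla_v\hat H,\theta).
\]
The local martingale $V-V_0-\int_0^\cdot(\nabla_v\hat H_s,\theta_s)\,ds$ has an integrable supremum, so its mean is zero. Since $E[V_T-V_0]$ is the derivative \eqref{der}, which vanishes, we get $E\int_0^T(\nabla_v\hat H_s,\theta_s)\,ds=0$. As $\alpha$ and $i$ are arbitrary,
\[
E\Big[\frac1{t'-t}\int_t^{t'}\nabla_v\hat H_s\,ds\Bigm|\G_t\Big]=0 .
\]
By \eqref{L1}, the map $s\mapsto\nabla_v\hat H_s$ is Bochner integrable with values in $L^1(\Omega;\R^\kappa)$. By Lebesgue's differentiation theorem \cite[\S II.2]{DU}, for almost every $t$ these averages converge to $\nabla_v\hat H_t$ in $L^1$ as $t'\downarrow t$. Conditional expectation is continuous on $L^1$, and the result follows.
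\end{proof}

\end{document}
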